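# Distributed smooth convex optimization with linear coupling constraints: an additive square-root bound on the number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $N$ processes that minimize a convex function with $L$-Lipschitz gradient over a product of private compact convex sets, of diameter at most $D$, subject to $m$ linear coupling constraints. To our knowledge, the published accelerated methods that handle such constraints at a cost logarithmic in the tolerance pay the product of an optimization term and a coupling term. We show that the two terms can be made to add, and that the second can be taken of order $\sqrt{Nm}$. For every feasible problem, our method finds a point with objective error $\eta$ and constraint violation $\varepsilon$ in
$$O\Big(\big(\sqrt{LD^2/\eta}+\sqrt{Nm}\big)\,\ell^2\Big)$$
synchronization rounds, where $\ell$ is logarithmic in $Nm$ and in the inverse relative tolerances. A round contains at most one gradient evaluation and a broadcast of $O(m^2)$ real numbers by each process. Local computations, which include integrals in at most $m$ dimensions, are assumed exact and are not counted. The bound does not depend on the number of variables, on the conditioning of the constraints, or on the existence of multipliers. When $Nm\le LD^2/\eta$, it matches the lower bound for uncoupled high-dimensional problems up to the factor $\ell^2$.

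**Keywords** Convex optimization · Distributed algorithms · Coupling constraints · Accelerated methods · Self-concordance

## 1 Introduction

When the data of a problem are spread over several processes, the running time is often governed by how many times the processes must synchronize. If the feasible set is a product of private sets, this number is well understood. Accelerated gradient projection [3,14] reaches accuracy $\eta$ in $O(K)$ iterations, where $K=\sqrt{LD^2/\eta}$, and synchronizes once per iteration. In high dimension, $\Omega(K)$ gradient evaluations are necessary [13].

Coupling constraints turn each projection into a distributed problem of its own. Colombo and Sagratella [6] identified the resulting nested loop as the main inefficiency of augmented Lagrangian methods. They replaced it by one gradient projection step and proved convergence to approximate solutions, without a rate. We study the quantitative form of their question: how many extra rounds do the coupling constraints cost?

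Earlier work gives three kinds of answer.

- Single-loop primal-dual methods [18] have a cost polynomial in $1/\varepsilon$. For large $m$ this is unavoidable if the constraint matrix is used only in matrix-vector products [16]. In strongly convex settings one obtains linear rates, with a cost that multiplies the square roots of two condition numbers [20].
- For small $m$, one can nest an accelerated method and a cutting-plane method on the multipliers [19,9]; see [7] for recent work on the inner accuracy. The cost is then of order $mK$, up to logarithms. One can also run Newton's method on the multipliers inside every accelerated iteration [11].
- Interior-point decomposition [12] treats separable objectives with second-order information. Its iteration count is the square root of a barrier parameter, which typically grows with the number of variables. For linear programs the count can be reduced to about $\sqrt m$ [10,8].

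Our method needs $K+\sqrt{Nm}$ rounds, up to logarithms, for arbitrary compact convex private sets and a nonseparable objective known only through its gradients. Thus, for fixed $N$, up to $K^2$ coupling constraints cost only a polylogarithmic factor in rounds. With that many constraints, the nested cutting-plane bound is $K^3$ and a nested interior-point method gives $K^2$. We count rounds only: local computations are exact and free, and messages are real vectors and matrices of order $m$.

The method has two ingredients.

The first is a *soft projection*, which averages Euclidean projections onto slices of a private set. It is smooth in the multipliers, in the sense of self-concordance. It is also the proximal map of a convex function whose size is governed by $m$ and not by the number of variables. The construction builds on the entropic barrier of Bubeck and Eldan [5] and on Prékopa's theorem [17].

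The second is to use the Bregman distance of that function as friction in the accelerated iteration. Bregman steps with Euclidean inertia appear in [4], and the friction is a discrete relative of Hessian-driven damping [1]. The new point is that the energy dissipated in an iteration pays for the Newton steps that enforce the coupling constraints in that iteration.

Section 2 fixes the problem and the computational model. Section 3 presents the method and states Theorems 1 and 2. Section 4 studies the soft projection, and Section 5 proves Theorem 1. Section 6 gives the distributed implementation, proves Theorem 2, and extends it to nonsmooth separable terms. Section 7 lists open questions.

## 2 Motivation

We consider the problem
$$\text{minimize } f(x)\quad\text{s.t.}\quad Ax=\sum_{\nu=1}^N A_\nu x_\nu=b,\qquad x\in X\triangleq\prod_{\nu=1}^N X_\nu . \tag{1}$$
Here $f:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, each $X_\nu$ is compact and convex, and $b\in\mathbb R^m$. We assume that (1) is feasible, and we fix a solution $x^\star$. No constraint qualification is imposed. Given $\eta,\varepsilon>0$, an *$(\eta,\varepsilon)$-solution* is a point $x\in X$ with
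$$f(x)\le f(x^\star)+\eta,\qquad \|Ax-b\|\le\varepsilon .$$

For each block, let $E_\nu\subseteq\mathbb R^m$ be a coordinate subspace of dimension $m_\nu\ge1$ that contains the range of $A_\nu$. We require $E_1+\dots+E_N=\mathbb R^m$ and put
$$r\triangleq m_1+\dots+m_N\le Nm .$$
The choice $E_\nu=\mathbb R^m$ is always allowed. A smaller $r$ is available when each constraint involves few blocks.

Process $\nu$ knows $X_\nu$ and $A_\nu$. All processes know $b$, the subspaces $E_\nu$, the numbers $L,\eta,\varepsilon$, and positive bounds
$$D\ge\operatorname{diam}X,\qquad V\ge\max_Xf-\min_Xf,\qquad a\ge\|A\| .$$
We write
$$K\triangleq\sqrt{\frac{LD^2}{\eta}},\qquad \Gamma\triangleq 2+r+\frac{V+LD^2}{\eta}+\frac{aD}{\varepsilon}\ \ge 3,\qquad \ell\triangleq\log\Gamma .$$

A *round* consists of:

(i) arbitrary exact computations by each process on the information it holds;

(ii) at most one gradient evaluation, in which process $\nu$ supplies $y_\nu$ and receives block $\nu$ of $\nabla f(y)$;

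(iii) a broadcast of $O(m^2)$ real numbers by each process.

This is the synchronous scheme of [6], with matrices of order $m$ allowed in the messages. If $f$ is quadratic and its matrix is partitioned by columns, as in [6], step (ii) is one exchange of local matrix-vector products.

The natural accelerated method for (1) projects onto the feasible set $S$ at every iteration.

> **Algorithm 1: Nested accelerated gradient projection**
>
> **Data:** $x^{-1}=x^0\in X$.
>
> **for** $k=0,1,\dots$ **do**
>
> 1. $y^k=x^k+\frac{k-1}{k+2}(x^k-x^{k-1})$;
> 2. $x^{k+1}=\mathscr P_S\big[y^k-\frac1L\nabla f(y^k)\big]$.

Up to logarithms, step 2 takes $m$ rounds with cutting planes, or $\sqrt r$ rounds with path following. This cost is paid $K$ times. The subproblems are nonsmooth in the multipliers, and nothing in Algorithm 1 ensures that the solution of one is a good starting point for the next. We therefore modify the projection and the iteration together.

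## 3 An accelerated method with soft projections

Set
$$\tau=\frac1{\sqrt8\,K+2\sqrt r},\qquad T=\Big\lceil\frac{5\ell}{\tau}\Big\rceil,\qquad \vartheta=5r\ell,$$
$$\beta=\frac{\tau D^2}{\vartheta},\qquad \bar\alpha=\frac{4\tau^2D^2}{\eta},\qquad \sigma=\frac{\tau^2D^2}{T}.$$
These choices give
$$\tau^2r\le\tfrac14,\qquad \bar\alpha L\le\tfrac12,\qquad (1-\tau)^T\le\Gamma^{-5},\qquad \sigma\le\beta,\qquad 4N\beta\le D^2. \tag{2}$$
In particular $\tau\le1/2$.

**Slack variables.** We enlarge each block by defining
$$Y_\nu\triangleq X_\nu\times\{s\in E_\nu:\|s\|\le\sqrt\beta\},\qquad M_\nu(\xi,s)\triangleq A_\nu\xi+\frac{\varepsilon}{2N\sqrt\beta}\,s .$$
Let $Y=\prod_\nu Y_\nu$ and $Mx=\sum_\nu M_\nu x_\nu$. From now on, points include slack components. The function $f$ ignores them, and $x^\star$ is given zero slacks, so that $Mx^\star=b$.

By (2), $(\operatorname{diam}Y)^2\le2D^2$. The slacks contribute a vector of norm at most $\varepsilon/2$ to $Mx$. The set $Z_\nu\triangleq M_\nu Y_\nu$ is a convex body with nonempty interior in $E_\nu$. We denote its uniform probability measure by $U_\nu$, and its width along $v\in\mathbb R^m$ by
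$$W_\nu(v)\triangleq\max_{z,z'\in Z_\nu}\langle v,z-z'\rangle .$$

**Soft projection.** For $z\in Z_\nu$, consider the slice $Y_\nu(z)=\{x\in Y_\nu:M_\nu x=z\}$. For a point $p$ in the space of block $\nu$, define a probability measure on $Z_\nu$ by
$$P_\nu^p(dz)\ \propto\ \exp\Big(-\frac{\operatorname{dist}^2(p,Y_\nu(z))}{2\beta}\Big)\,U_\nu(dz).$$
The soft projection of $p$ is
$$\Pi_\nu(p)\triangleq\int\mathscr P_{Y_\nu(z)}[p]\;P^p_\nu(dz)\ \in Y_\nu .$$
It depends only on the data of process $\nu$. We write $\Pi$ for the blockwise map. By Proposition 1 below, $\Pi_\nu$ is continuous, so it has a fixed point in $Y_\nu$.

*Example 1* Disregard the slacks, let $Y_\nu=[0,1]\times Y'$, and let $M_\nu$ read the first coordinate. The first coordinate of $\Pi_\nu(p)$ is the mean of a Gaussian with center $p_1$ and variance $\beta$, conditioned to lie in $[0,1]$. The remaining coordinates are projected onto $Y'$ in the usual way. Only the direction seen by the coupling constraint is smoothed. □

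> **Algorithm 2: Accelerated soft projection method**
>
> **Data:** $x^0$ with $\Pi(x^0)=x^0$; $\;x^{-1}=p^0=x^0$.
>
> **for** $k=0,\dots,T-1$ **do**
>
> 1. $\alpha_k=\bar\alpha(1-\tau)^{T-1-k}$, $\quad b^{k+1}=b+(1-\tau)^{k+1}(Mx^0-b)$;
> 2. $y^k=x^k+(1-\tau)(x^k-x^{k-1})$;
> 3. $q^k=p^k+y^k-x^k$, $\quad d^k=\alpha_k\nabla f(y^k)$;
> 4. choose balanced multipliers $\mu_\nu\in E_\nu$, $\nu=1,\dots,N$;
> 5. $p_\nu^{k+1}=q^k_\nu-d^k_\nu+\beta M_\nu^{\top}\mu_\nu$, $\quad x^{k+1}_\nu=\Pi_\nu(p_\nu^{k+1})$, $\quad\nu=1,\dots,N$.
>
> **Output:** $x^T$ without its slacks.

The multipliers at step 4 are called *balanced* if the point produced at step 5 satisfies
$$Mx^{k+1}=b^{k+1},\qquad\text{and}\qquad \beta\sum_\nu W_\nu(\mu_\nu-\mu)\le\sigma\ \text{ for some }\mu\in\mathbb R^m. \tag{3}$$
Thus the processes meet the current right-hand side exactly, with nearly equal multipliers.

Proposition 1 will show that $\Pi$ is the proximal map of $\beta\Psi$ for a closed convex function $\Psi\ge0$. Hence $w^k\triangleq p^k-x^k$ belongs to $\beta\,\partial\Psi(x^k)$, and
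$$B_k(x)\triangleq\beta\Psi(x)-\beta\Psi(x^k)-\langle w^k,x-x^k\rangle\ \ge0 .$$
Steps 4 and 5 approximately minimize $\langle d^k,x\rangle+\frac12\|x-y^k\|^2+B_k(x)$ subject to $Mx=b^{k+1}$. The term $B_k$ is the friction. We measure the dissipation in iteration $k$ by
$$\Delta_k\triangleq\frac1\beta\Big(B_k(x^{k+1})+\tfrac14\|x^{k+1}-y^k\|^2\Big).$$

**Theorem 1** *Under the assumptions of Section 2, for any choice of balanced multipliers:*

1. *the output of Algorithm 2 is an $(\eta,\varepsilon)$-solution of Problem (1);*
2. $\sum_{k=0}^{T-1}\Delta_k\le2T$.

In Section 6 we find balanced multipliers in $O(\ell(1+\Delta_k))$ rounds. This gives the main result.

**Theorem 2** *Under the assumptions and in the round model of Section 2, a deterministic algorithm computes an $(\eta,\varepsilon)$-solution of Problem (1) in*
$$O\big((K+\sqrt r\,)\,\ell^2\big)$$
*rounds, of which $O((K+\sqrt r\,)\,\ell)$ contain a gradient evaluation. The implied constants are absolute.*

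## 4 Technical results

We call a closed convex function $H$ *self-concordant* if it is $C^3$ on an open domain, has positive definite Hessian, and satisfies
$$|D^3H[h,h,h]|\le2\,(D^2H[h,h])^{3/2}.$$
Its local norm is $\|h\|_z=\langle h,\nabla^2H(z)h\rangle^{1/2}$. Its Newton decrement $\lambda(z)$ is the local norm of the Newton direction. The damped Newton step moves along that direction with stepsize $1/(1+\lambda(z))$.

We use four known facts.

**(F1)** Marginals of log-concave functions are log-concave [17].

**(F2)** A centered log-concave real random variable $\xi$ satisfies $|\mathbb E\xi^3|\le2(\mathbb E\xi^2)^{3/2}$ [5].

**(F3)** If $\Lambda$ and $\frac12\|\cdot\|^2-\Lambda$ are finite and convex, then $\nabla\Lambda$ is 1-Lipschitz and $\Lambda^*-\frac12\|\cdot\|^2$ is convex [2, Theorem 18.15].

**(F4)** Self-concordance is preserved by restriction to affine subspaces and by conjugation, and its defining inequality is preserved by sums. The domain of $H^*$ is the range of $\nabla H$, and the Hessians of $H$ and $H^*$ at corresponding points are mutually inverse. Moreover [15,14]:

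- if $\|h\|_z\le1/4$, then $H(z+h)\le H(z)+\langle\nabla H(z),h\rangle+\|h\|_z^2$;
- if $\lambda(z)\le1/4$, then $H(z)-\inf H\le\lambda(z)^2$;
- a damped step lowers $H$ by at least $\lambda-\log(1+\lambda)$, and the new decrement is at most $2\lambda^2$.

In particular, from a point with $H(z)-\inf H\le G$, damped Newton reaches $\lambda\le1/4$ in $O(G)$ steps.

In the rest of this section we work in one block and omit the index $\nu$, except in $m_\nu$. Define
$$g(p,z)\triangleq\max_{x\in Y(z)}\Big\{\langle p,x\rangle-\tfrac12\|x\|^2\Big\}=\tfrac12\|p\|^2-\tfrac12\operatorname{dist}^2(p,Y(z)),$$
$$\Lambda(p)\triangleq\beta\log\int e^{g(p,z)/\beta}\,U(dz),\qquad R\triangleq\Lambda^*,\qquad \Psi\triangleq\frac1\beta\Big(R-\tfrac12\|\cdot\|^2\Big).$$
Outside this section, $\Lambda$, $R$ and $\Psi$ without an index denote the sums over the blocks.

**Proposition 1** *The function $\Psi$ is closed, convex and nonnegative, and its domain lies in $Y$. The map $\Pi$ equals $\nabla\Lambda$ and is 1-Lipschitz. Moreover, $x=\Pi(p)$ if and only if $p-x\in\beta\,\partial\Psi(x)$.*

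*Proof* The function $g(\cdot,z)$ is convex, with gradient $\mathscr P_{Y(z)}[p]$, which lies in the compact set $Y$. Hence $\Lambda$ is convex by Hölder's inequality, and differentiation under the integral gives $\nabla\Lambda=\Pi$.

The function $\operatorname{dist}^2(p,Y(z))$ is jointly convex in $(p,z)$. Indeed, it is the partial minimum over $x$ of $\|p-x\|^2$ on the convex set $\{(p,x,z):x\in Y,\ Mx=z\}$. By (F1),
$$\Lambda(p)-\tfrac12\|p\|^2=\beta\log\int e^{-\operatorname{dist}^2(p,Y(z))/(2\beta)}\,U(dz)$$
is concave. Now (F3) shows that $\Pi$ is 1-Lipschitz and that $\Psi$ is convex. It is closed because $R$ is.

From $\Lambda\le\frac12\|\cdot\|^2$ we get $\Psi\ge0$. From $\Lambda(p)\le\max_{x\in Y}\langle p,x\rangle$ we get $\operatorname{dom}R\subseteq Y$. Finally, $x=\nabla\Lambda(p)$ is equivalent to $p\in\partial R(x)=x+\beta\,\partial\Psi(x)$. □

The next bound is the reason why the number of variables does not enter Theorem 2.

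**Proposition 2** *If $u\in Y$ has a slack of norm at most $(1-\frac1{2\Gamma})\sqrt\beta$, then $\Psi(u)\le5m_\nu\ell$.*

*Proof* Let $s$ range over the ball of radius $\sqrt\beta/(2\Gamma)$ in $E$, and put $u_s=u+(0,s)\in Y$. The points $Mu_s$ fill a ball of radius $\varepsilon/(4N\Gamma)$. The body $Z$ lies in a ball of radius $aD+\varepsilon/(2N)$. So the $U$-measure $\omega$ of the small ball satisfies
$$\frac1\omega\le\Big(2\Gamma\Big(1+\frac{2NaD}{\varepsilon}\Big)\Big)^{m_\nu}\le(4\Gamma^3)^{m_\nu}.$$

We have $g(p,Mu_s)\ge\langle p,u_s\rangle-\frac12\|u_s\|^2$. Restrict the integral defining $\Lambda$ to the small ball and apply Jensen's inequality. For every $p$ this gives
$$\Lambda(p)\ge\beta\log\omega+\langle p,u\rangle-\tfrac12\|u\|^2-\tfrac\beta2 .$$
Therefore $\Psi(u)\le\frac12+m_\nu\log(4\Gamma^3)\le5m_\nu\ell$, because $\Gamma\ge3$. □

We now turn to the dependence on the multipliers. For $\mu\in E$, let
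$$\theta_p(\mu)\triangleq\frac1\beta\,\Lambda(p+\beta M^\top\mu).$$

**Proposition 3** *The function $\theta_p$ and its conjugate $\theta_p^*$ are self-concordant, as functions on $E$. Given $\mu\in E$, put*
$$p'=p+\beta M^\top\mu,\qquad x=\Pi(p'),\qquad C=\nabla^2\theta_p(\mu).$$
*Then:*

1. *$\nabla\theta_p(\mu)=Mx$ is the mean of $P^{p'}$, and $C$ is its covariance;*
2. *$R(x')-\langle p,x'\rangle\ge\beta\,\theta_p^*(Mx')$ for all $x'$, with equality at $x'=x$;*
3. *$W(v)\le4m_\nu\,e^{2\Psi(x)+1}\,\langle v,Cv\rangle^{1/2}$ for all $v\in E$.*

*Proof* We have $g(p+\beta M^\top\mu,z)=g(p,z)+\beta\langle\mu,z\rangle$, and $g(p,\cdot)$ is concave. So $\theta_p$ is the logarithmic Laplace transform of a full-dimensional log-concave measure with compact support. Its first three derivatives are the mean, the covariance and the third central moment of $P^{p'}$. This proves assertion 1. Self-concordance follows from (F1), (F2) and (F4).

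For every $\mu'\in E$, Fenchel's inequality gives
$$R(x')-\langle p,x'\rangle\ge\beta\big(\langle\mu',Mx'\rangle-\theta_p(\mu')\big),$$
with equality when $(x',\mu')=(x,\mu)$. Maximizing over $\mu'$ proves assertion 2.

For assertion 3, we first bound the relative entropy of $P^{p'}$ with respect to $U$:
$$\beta\,\mathrm{KL}(P^{p'}\|U)=\langle p',x\rangle-\tfrac12\int\|\mathscr P_{Y(z)}[p']\|^2P^{p'}(dz)-\Lambda(p')\le R(x)-\tfrac12\|x\|^2=\beta\Psi(x).$$

Let $v\ne0$ and $\varsigma=\langle v,Cv\rangle^{1/2}$. By Chebyshev's inequality, the slab $Q=\{z:|\langle v,z-Mx\rangle|\le2\varsigma\}$ has $P^{p'}(Q)\ge3/4$. Passing to the partition $\{Q,Q^c\}$ can only lower the relative entropy, so
$$\Psi(x)\ge\tfrac34\log\frac1{U(Q)}-\log2 .$$
Hence $1/U(Q)\le e^{2\Psi(x)+1}$.

On the other hand, the density of $\langle v,z\rangle$ under $U$ is at most $m_\nu/W(v)$. To see this, take any section of $Z$ orthogonal to $v$. The body contains the two cones joining that section to a maximizer and to a minimizer of $\langle v,\cdot\rangle$, and comparing volumes gives the bound. Thus $U(Q)\le4\varsigma m_\nu/W(v)$, and assertion 3 follows. □

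## 5 Proof of Theorem 1

*Proof* Put $b^0=Mx^0$ and $\alpha_{-1}=\bar\alpha(1-\tau)^T$. Then $Mx^k=b^k$ and $\alpha_{k-1}=(1-\tau)\alpha_k$ for all $k\ge0$.

With $\mu$ as in (3), let $e^k$ be the vector with blocks $\beta M_\nu^\top(\mu_\nu-\mu)$. Steps 3 and 5 and condition (3) give
$$w^{k+1}-w^k=y^k-x^{k+1}-d^k+\beta M^\top\mu+e^k, \tag{4}$$
$$|\langle e^k,x-x'\rangle|\le\sigma\qquad\forall\,x,x'\in Y. \tag{5}$$

*An energy inequality.* Let $u\in Y$ satisfy $Mu=b$ and $\Psi(u)\le\vartheta$. Define
$$F_k=f(x^k)-f(u),\qquad \zeta^k=\frac{x^k-(1-\tau)x^{k-1}}{\tau},\qquad c=(1-\tau)x^k+\tau u .$$
Then $c\in Y$, and
$$Mc=b^{k+1},\qquad y^k-c=\tau(\zeta^k-u),\qquad x^{k+1}-c=\tau(\zeta^{k+1}-u).$$

Smoothness and convexity give
$$f(x^{k+1})\le f(y^k)+\langle\nabla f(y^k),x^{k+1}-y^k\rangle+\tfrac L2\|x^{k+1}-y^k\|^2,$$
$$f(y^k)+\langle\nabla f(y^k),c-y^k\rangle\le(1-\tau)f(x^k)+\tau f(u).$$
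Since $\alpha_kL\le1/2$, it follows that
$$\alpha_kF_{k+1}-\alpha_{k-1}F_k\le\langle d^k,x^{k+1}-c\rangle+\tfrac14\|x^{k+1}-y^k\|^2. \tag{6}$$

We substitute $d^k$ from (4). The term with $M^\top\mu$ vanishes, because $Mx^{k+1}=Mc$. The term with $e^k$ is at most $\sigma$, by (5). The Euclidean term is
$$\langle y^k-x^{k+1},x^{k+1}-c\rangle=\tfrac{\tau^2}2\|\zeta^k-u\|^2-\tfrac{\tau^2}2\|\zeta^{k+1}-u\|^2-\tfrac12\|x^{k+1}-y^k\|^2 .$$

For the remaining term we use the three-point identity
$$\langle w^k-w^{k+1},x^{k+1}-v\rangle=B_k(v)-B_{k+1}(v)-B_k(x^{k+1}),\qquad v\in\operatorname{dom}\Psi.$$
Apply it at $v=x^k$ and at $v=u$, with weights $1-\tau$ and $\tau$. Since $B_k(x^k)=0$ and $B_{k+1}(x^k)\ge0$, we obtain
$$\langle w^k-w^{k+1},x^{k+1}-c\rangle\le\tau B_k(u)-\tau B_{k+1}(u)-B_k(x^{k+1}).$$

Therefore the quantity
$$\mathcal E_k\triangleq\alpha_{k-1}F_k+\tfrac{\tau^2}2\|\zeta^k-u\|^2+\tau B_k(u)$$
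satisfies
$$\mathcal E_{k+1}+\beta\Delta_k\le\mathcal E_k+\sigma .$$

At the start, $\zeta^0=x^0$ and $w^0=0$. Each of the three terms of $\mathcal E_0$ is at most $\tau^2D^2$:
$$\alpha_{-1}F_0\le\bar\alpha\Gamma^{-5}V\le\tau^2D^2,\qquad \tfrac{\tau^2}2\|x^0-u\|^2\le\tau^2D^2,\qquad \tau B_0(u)\le\tau\beta\vartheta=\tau^2D^2 .$$
Also $T\sigma=\tau^2D^2$ and $\mathcal E_T\ge\bar\alpha F_T$. Summing over $k$ and dividing by $4\tau^2D^2$ gives
$$\frac{f(x^T)-f(u)}{\eta}+\frac1{4\tau\vartheta}\sum_{k=0}^{T-1}\Delta_k\le1. \tag{12}$$
The iterates do not depend on $u$, so we may choose $u$ after the run.

*First assertion.* By Proposition 2, $\Psi(x^\star)\le\vartheta$. Taking $u=x^\star$ in (12) gives $f(x^T)\le f(x^\star)+\eta$.

Next, $\|Mx^0-b\|\le aD+\varepsilon/2\le\Gamma\varepsilon$. By (2),
$$\|b^T-b\|\le\Gamma^{-4}\varepsilon .$$
Removing the slacks changes the residual by at most $\varepsilon/2$. So the output violates the coupling constraints by at most $\varepsilon$.

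*Second assertion.* The subspaces $E_\nu$ cover all coordinates. By assigning each coordinate to one block, we can find $s_\nu\in E_\nu$ with
$$\sum_\nu s_\nu=-\frac{2N\sqrt\beta}{\varepsilon}(\Gamma-1)(b^T-b),\qquad \|s_\nu\|\le\frac{2N\sqrt\beta}{\Gamma^3}\le\frac{\sqrt\beta}2 .$$
Let $\tilde x$ be $x^\star$ with these slacks, and take
$$u=\Big(1-\frac1\Gamma\Big)x^T+\frac1\Gamma\,\tilde x .$$
Then $Mu=b$, and every slack of $u$ has norm at most $(1-\frac1{2\Gamma})\sqrt\beta$. By Proposition 2, $\Psi(u)\le\vartheta$.

Convexity gives $f(u)\le f(x^T)+V/\Gamma\le f(x^T)+\eta$. Now (12) and (2) yield
$$\sum_k\Delta_k\le8\tau\vartheta=40\tau r\ell\le\frac{10\ell}{\tau}\le2T .\qquad\square$$

## 6 A distributed version of Algorithm 2

The fixed points $x^0_\nu$ are computed locally, and one initial round makes $Mx^0$ public. Steps 1–3 and 5 then need only the gradient evaluation. It remains to implement step 4.

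Fix an iteration $k$ and write $q=q^k$, $d=d^k$, $b'=b^{k+1}$. We regard $\theta_{\nu,p}$ as a function on $\mathbb R^m$ that depends only on the coordinates in $E_\nu$, and we pad its Hessian with zeros. Its conjugate is still taken on $E_\nu$. Define
$$\Theta(\mu)\triangleq\sum_\nu\theta_{\nu,q_\nu}(\mu)-\langle b',\mu\rangle,\qquad H_t(z)\triangleq\sum_\nu\theta^*_{\nu,\,q_\nu-td_\nu}(z_\nu),\qquad 0\le t\le1 .$$
The function $\Theta$ is minimized over $\mathbb R^m$. The function $H_t$ is minimized over the affine set
$$\mathcal Z=\Big\{z\in\prod_\nu E_\nu:\ \sum_\nu z_\nu=b'\Big\}.$$
Both are self-concordant, by Proposition 3 and (F4). The Hessian of $\Theta$ is positive definite because the $E_\nu$ span $\mathbb R^m$.

Each Newton step takes one round. For $\Theta$, process $\nu$ broadcasts a mean $\bar z_\nu$ and a covariance $C_\nu$. For $H_t$, it finds the multiplier $\mu_\nu=\nabla\theta^*_{\nu,q_\nu-td_\nu}(z_\nu)$ and broadcasts it together with the corresponding covariance $C_\nu$. With $C=\sum_\nu C_\nu$, the Newton direction of $H_t$ on $\mathcal Z$ has blocks $-C_\nu(\mu_\nu-\mu)$, where
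$$\mu=C^{-1}\sum_\nu C_\nu\mu_\nu,\qquad \lambda^2=\sum_\nu\big\langle\mu_\nu-\mu,\,C_\nu(\mu_\nu-\mu)\big\rangle. \tag{13}$$
All processes compute the same update from the broadcast data.

Let $j_0=\lceil\log_2(4\Gamma\vartheta)\rceil$, so that $j_0=O(\ell)$.

> **Algorithm 3: Computation of balanced multipliers**
>
> (i) Starting from $0$, apply damped Newton to $\Theta$ until the decrement is at most $1/4$.
>
> (ii) With the means and covariances at the last point, set
> $$z_\nu=\bar z_\nu+C_\nu C^{-1}\Big(b'-\sum_{\nu'}\bar z_{\nu'}\Big),\qquad\nu=1,\dots,N.$$
>
> (iii) For $t=2^{-j_0},\,2^{-j_0+1},\dots,1$, apply damped Newton to $H_t$ on $\mathcal Z$, starting from the current $z$, until the decrement is at most $1/4$.
>
> (iv) Continue with $H_1$ until $\beta\sum_\nu W_\nu(\mu_\nu-\mu)\le\sigma$, with $\mu$ as in (13). Return $\mu_1,\dots,\mu_N$.

The test in (iv) costs one more round per Newton step. Observe that (i) and (ii) ignore the gradient, and that (iii) introduces it by doubling its weight.

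**Proposition 4** *Suppose that balanced multipliers were used in iterations $0,\dots,k-1$. Then Algorithm 3 terminates, returns balanced multipliers, and uses $O(\ell(1+\Delta_k))$ rounds.*

*Proof* Define
$$J_t(x)\triangleq B_k(x)+\tfrac12\|x-y^k\|^2+t\langle d,x\rangle,\qquad \varphi(t)\triangleq\inf\{J_t(x):Mx=b'\}.$$
The function $J_0$ is nonnegative everywhere, and $\varphi$ is concave.

Since $q=w^k+y^k$, there is a constant $c_0$, independent of $t$, such that
$$J_t(x)=R(x)-\langle q-td,x\rangle+c_0 .$$
Consequently
$$c_0-\beta\Theta(\mu)=\min_x\big\{J_0(x)-\beta\langle\mu,Mx-b'\rangle\big\}\le\varphi(0). \tag{14}$$
By Proposition 3, for $z\in\operatorname{dom}H_t$,
$$c_0+\beta H_t(z)=\min\{J_t(x):M_\nu x_\nu=z_\nu\ \ \forall\nu\},\qquad\text{and}\qquad c_0+\beta\inf_{\mathcal Z}H_t=\varphi(t). \tag{15}$$
The minimum in (15) is attained at $x_\nu=\Pi_\nu(q_\nu-td_\nu+\beta M_\nu^\top\mu_\nu)$. We call this point the *lift* of $z$.

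*Step 1: two bounds.* Because $w^0=0$, the point $x^0$ minimizes $\Psi$. Hence
$$x'=(1-\tau)^{k+1}x^0+\big(1-(1-\tau)^{k+1}\big)x^\star$$
satisfies $Mx'=b'$ and $\Psi(x')\le\vartheta$. In particular $\varphi$ is finite.

Apart from the slacks, $y^k$ lies within $2D$ of every point of $X$. So, for $x,v\in Y$,
$$\langle\nabla f(y^k),x-v\rangle\le\langle\nabla f(v),x-v\rangle+2LD^2\le V+2LD^2\le2\Gamma\eta .$$
Multiplying by $\alpha_k\le\bar\alpha$ and using $\tau\le1/2$ gives
$$|\langle d,x-v\rangle|\le8\Gamma\tau^2D^2\le4\Gamma\vartheta\beta\qquad\forall\,x,v\in Y. \tag{16}$$
The same bound holds for $d^0,\dots,d^{k-1}$.

*Step 2: termination of (i)–(iii).* By (14), $\Theta$ is bounded below, so (i) terminates. Let $\mu$ be its last point.

The vector $z$ of (ii) lies in $\mathcal Z$. The local norm of $z-\bar z$ with respect to $H_0$ at $\bar z$ equals the decrement of $\Theta$ at $\mu$, which is at most $1/4$. By (F4),
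$$H_0(z)\le H_0(\bar z)+\Big\langle\mu,b'-\sum_\nu\bar z_\nu\Big\rangle+\tfrac1{16}=-\Theta(\mu)+\tfrac1{16}.$$
Together with (14) and (15), this shows that the lift $x$ of $z$ satisfies, for $t=0$,
$$Mx=b',\qquad J_t(x)\le\varphi(t)+\beta. \tag{17}$$

By (15), each $H_t$ is finite at every $z$ that has a lift for some value of the parameter, and it is bounded below on $\mathcal Z$. So each stage of (iii) terminates. By (F4), the lift satisfies (17) at the end of stage $t$. With $t=1$, it satisfies (17) throughout (iv).

*Step 3: cost of (iv).* Summing (4) gives
$$w^k=M^\top\pi+\sum_{i<k}\big(y^i-x^{i+1}-d^i+e^i\big)$$
for some $\pi\in\mathbb R^m$. The linear function $\langle M^\top\pi,\cdot\rangle$ is constant on $\{x\in Y:Mx=b'\}$.

We also have $\|y^i-x\|\le2\operatorname{diam}Y$ for all $x\in Y$. By (5) and (16), the function $J_1-\beta\Psi$, which is a quadratic, therefore varies on that set by at most
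$$\Omega=T\,(4D^2+4\Gamma\vartheta\beta+\beta).$$
Compare (17) with the point $x'$ of Step 1. Every lift $x$ met in (iv) satisfies
$$\Psi(x)\le\vartheta+1+\Omega/\beta\le\Gamma^{O(1)} .$$

Proposition 3 and (13) now give $\sum_\nu W_\nu(\mu_\nu-\mu)\le\exp(\Gamma^{O(1)})\,\lambda$. Moreover $\sigma/\beta\ge\Gamma^{-O(1)}$. After $j$ steps of (iv), we have $2\lambda\le2^{-2^j}$ by (F4). Hence the test is passed after $O(\ell)$ steps.

The final lift is $x^{k+1}$, and (3) holds. So the multipliers are balanced.

*Step 4: cost of (i).* By the definition of $\Delta_k$,
$$0\le\varphi(0)\le J_0(x^{k+1})\le2\beta\Delta_k. \tag{18}$$
Since $J_0\ge0$ everywhere, (14) at $\mu=0$ gives $c_0-\beta\Theta(0)\ge0$. Using (14) again,
$$\Theta(0)-\inf\Theta\le\varphi(0)/\beta\le2\Delta_k .$$
Thus (i) takes $O(1+\Delta_k)$ rounds.

*Step 5: cost of (iii).* For the first value $t=2^{-j_0}$, inequality (16) shows that $J_t-J_0$ varies by at most $\beta$ on $Y$. By (15) and (17), the initial gap of $H_t$ is at most $2$.

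Now consider the passage from $t$ to $2t\le1$. The vector $\beta M^\top\mu+e^k$ is a subgradient of $J_1$ at $x^{k+1}$. By (5), which now holds for iteration $k$ as well,
$$\varphi(1)\ge J_1(x^{k+1})-\sigma\ge\langle d,x^{k+1}\rangle-\beta .$$
Concavity of $\varphi$ and (18) then give
$$\varphi(2t)\ge2t\langle d,x^{k+1}\rangle-\beta,\qquad \varphi(t)\le2\beta\Delta_k+t\langle d,x^{k+1}\rangle .$$

Let $x$ be the lift at the end of stage $t$. Using (17) and $J_0\ge0$,
$$J_{2t}(x)=2J_t(x)-J_0(x)\le2\varphi(t)+2\beta\le\varphi(2t)+\beta\,(4\Delta_k+3).$$
By (15), the initial gap of $H_{2t}$ is at most $4\Delta_k+3$.

Each of the $O(\ell)$ stages therefore takes $O(1+\Delta_k)$ rounds. Adding the costs of (i)–(iv) completes the proof. □

*Proof of Theorem 2* Run Algorithm 2 with Algorithm 3 at step 4. By Proposition 4 and induction on $k$, all multipliers are balanced. By Theorem 1, the output is an $(\eta,\varepsilon)$-solution, and the number of rounds is
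$$O\Big(\ell\sum_{k<T}(1+\Delta_k)\Big)=O(\ell T)=O\big((K+\sqrt r\,)\,\ell^2\big).$$
The gradient is evaluated exactly $T$ times. □

Since $V$ and $\|A\|$ enter only through $\ell$, nonsmooth separable terms can be included at a logarithmic cost.

**Corollary 1** *Add to Problem (1) the objective term $\sum_\nu c_{0\nu}(x_\nu)$ and the constraints $\sum_\nu c_{i\nu}(x_\nu)\le0$, $i=1,\dots,m'$. Assume that each $c_{i\nu}$ is convex and continuous on $X_\nu$, is known to process $\nu$, and is bounded in absolute value by a public constant $G>0$. Assume also that the new problem is feasible.*

*Then, in the model of Section 2 with $m+m'$ in place of $m$,*
$$O\Big(\big(K+\sqrt{r+Nm'}\,\big)\log^2\Big(\Gamma+Nm'+\frac G\eta+\frac G\varepsilon\Big)\Big)$$
*rounds suffice to find a point of $X$ that has objective error at most $\eta$, satisfies $\|Ax-b\|\le\varepsilon$, and violates each new constraint by at most $\varepsilon$.*

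*Proof* Let $\kappa=D/\big((N+1)G\sqrt{N(m'+1)}\,\big)$. Give process $\nu$ new variables $v_{i\nu}$, $i=0,\dots,m'$, with the private constraints
$$c_{i\nu}(x_\nu)\le v_{i\nu}/\kappa\le NG .$$
Minimize $f(x)+\sum_\nu v_{0\nu}/\kappa$ subject to $Ax=b$ and $\sum_\nu v_{i\nu}/\kappa=0$ for $i\ge1$.

This is an instance of (1) with the same optimal value as the given problem. The constant $L$ is unchanged, the squared diameter is at most $2D^2$, and $r$ grows by $Nm'$. The bound $V$ grows by $N(N+1)G$, and the new constraint matrix has norm at most $\max\{a,\sqrt N/\kappa\}$. Theorem 2 gives the claim. □

## 7 Conclusions and directions for future research

We have shown that, for smooth convex problems with linear coupling constraints, the rounds spent on the objective and those spent on the coupling need not multiply. With exact local computation and messages of $O(m^2)$ real numbers, $K+\sqrt{Nm}$ rounds suffice, up to a squared logarithm. The method keeps an inner loop, but its average length is logarithmic, because the dissipation of the outer iteration pays for it.

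Three questions are not addressed here. First, the soft projection requires exact integrals in dimension at most $m$, and we have not analyzed sampling or rounding errors; the theorem bounds synchronization and not running time. Second, for dense coupling the bound grows like $\sqrt N$, and it would be valuable to remove this factor, as weighted barriers do for linear programs [10]. Third, the term $K$ is necessary in high dimension [13], but we prove no lower bound for the term $\sqrt r$.
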